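\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{array}
\usepackage{times}
\usepackage{fullpage}
\usepackage{pifont}

\def\dell{{\sf d}}
\def\cov{\mathrm{cov}}
\def\gap{\mathrm{gap}}
\def\Var{\mathrm{Var}}
\def\E{\mathbb{E}}
\def\AAS{{\sc all-agents-sat}}
\newcommand{\dist}[1]{\langle #1\rangle}
\newcommand{\xmark}{\ding{55}}
\newcommand{\cmark}{\ding{51}}
\newtheorem{instance}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Tight Bounds for Satisfactory Budget Division\\ in the At-Least-Half Scenario}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ agents proposes a division of a common budget among $m$ projects. An agent is satisfied by a division if it gives at least what she proposed to at least half of the projects. Gourv\`es, Lampis, Melissinos and Pagourtzis introduced this model, placed the fraction of agents that can always be satisfied between $\frac12+\frac1{2n}$ and $\frac23+\frac1n$, and asked for its exact value. We obtain three results. $(i)$ For every $n\ge 2$, the worst-case number of agents that can be satisfied is exactly $\lceil n/2\rceil+1$. This many can be satisfied in polynomial time for any number of projects, and some instances with three projects allow no more. $(ii)$ For $m\ge3$, the number of projects needed to guarantee that all $n$ agents can be satisfied is $\Theta(n^{3/2})$. $(iii)$ Deciding whether all agents of a given instance can be satisfied is strongly NP-complete, even if every proposal uses the whole budget. The last result answers another question of the same authors.
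\end{abstract}

\section{Introduction}

How a group should spend a shared budget is a basic question of computational social choice \cite{BMS05,FPPV21,AS21}. Most models measure the quality of an outcome by the utilities of the agents, or by its distance from their ideal divisions. Gourv\`es, Lampis, Melissinos and Pagourtzis \cite{GLMP25} proposed a binary criterion: an agent states how much each project needs, and she accepts an outcome if enough of these needs are met. Several of the questions they left open concern the case where ``enough'' means half of the projects. This article is devoted to that case.

\subsection{The Model}

There are $m$ projects, a set $N=[n]$ of agents, and one unit of divisible budget. For a nonnegative vector ${\bf x}$, let $|{\bf x}|$ be the sum of its coordinates. Agent $i$ has a nonnegative \emph{demand vector} $\dell^i=(\dell^i_1,\ldots,\dell^i_m)$ with
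\begin{equation}\label{mass}
|\dell^i|\le 1 .
\end{equation}
A solution is a nonnegative $m$-vector ${\bf x}$, and it is \emph{feasible} if $|{\bf x}|\le1$. It \emph{locally satisfies} agent $i$ for project $j$ if $x_j\ge\dell^i_j$. For two vectors of the same length, put
$$\cov({\bf x},{\bf y})=|\{j: x_j\ge y_j\}| .$$
Given a threshold $\tau$, agent $i$ is \emph{satisfied} by ${\bf x}$ if $\cov({\bf x},\dell^i)\ge\tau$. We always take $\tau=m/2$, which is called the \emph{at-least-half scenario} in \cite{GLMP25}. Agent $a$ \emph{covers} agent $b$ if the solution $\dell^a$ satisfies $b$.

\begin{instance}\label{ex:cycle}
Three agents have the following demands, one line per agent.
$$\left(\begin{array}{ccc}0.5&0.3&0.2\\0.2&0.5&0.3\\0.3&0.2&0.5\end{array}\right)$$
Every agent covers herself and exactly one other agent. The feasible solution $(0.4,0.3,0.3)$, which nobody proposed, satisfies all three.
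\end{instance}

We use two simple facts without further comment. First, an instance can be described with any budget $B>0$ in place of $1$, provided that no agent demands more than $B$ in total: it suffices to divide all numbers by $B$. Second, a solution that satisfies an agent after some of her demands have been raised also satisfies her with her original demands.

\subsection{Contributions and Organization}

We answer the following three questions for $\tau=m/2$.

\begin{itemize}
\item How many agents can be satisfied in every instance with $n$ agents? It is shown in \cite[Theorems 1 and 2]{GLMP25} that $(n+1)/2$ agents can always be satisfied, and that sometimes at most $2n/3+1$ can. Closing this gap was left open. In Section~\ref{sec:fraction} we prove that the answer is $\lceil n/2\rceil+1$ for every $n\ge2$ (Table~\ref{tab:fraction}). Our lower bound gains one agent when $n$ is odd. Its case $n=3$ is the three-agent theorem \cite[Theorem 3]{GLMP25}, which thereby gets a much shorter proof.

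\item For which pairs $(n,m)$ can all agents be satisfied in every instance? According to \cite{GLMP25}, the answer is positive if $n\le3$ or $m\le2$, and negative if $n\ge4$ and $m=3$. In Section~\ref{sec:classes} we show that it becomes positive again when there are many projects, and we locate the change up to a constant factor: it occurs at $m=\Theta(n^{3/2})$ (Table~\ref{tab:classes}).

\item How hard is it to decide whether all agents of a given instance can be satisfied? This was also left open in \cite{GLMP25}. In Section~\ref{sec:single} we prove that the problem is strongly NP-complete, even if (\ref{mass}) is an equality for every agent.
\end{itemize}

\subsection{Related Work}

The closest work is \cite{GLMP25}, which also surveys the neighbouring models of portioning and participatory budgeting. We know of no later progress on the three questions above. Our proof of the lower bound $\lceil n/2\rceil+1$ begins with the counting argument of \cite{GLMP25}, and the new step deals with the case where that argument is tight. It is also proved in \cite[Section 5]{GLMP25} that the smallest budget satisfying all agents is NP-hard to compute for $\tau=m/2$. The target budget in that reduction is smaller than the total demand of an agent, so it does not settle our third question.

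The model is related to the Colonel Blotto game with a majority objective: a solution is an allocation played against the uniform mixture of the demand vectors, and it wins all ties. For three battlefields, the classical optimal strategies have uniform marginals \cite{BV38,GW50,Weinstein12}, and Hart \cite{Hart08} developed discrete analogues. Our upper bound for odd $n$ applies this idea to the well-known constant-sum arrays, also called Kotzig arrays (see \cite{BP67}). To get the exact value for even $n$ we add a quadratic perturbation, similar in spirit to the degenerations of Strassen \cite{Strassen87}. On the algorithmic side, Behnezhad et al.\ \cite{BBDHPS19} study Blotto strategies of small support that secure a given payoff with a given probability, and Dehghani et al.\ \cite{DSST21} give hardness and approximation results for an electoral-college version of the game.

Discrepancy theory was applied to fair division among groups by Manurangsi and Suksompong \cite{MS22}, and random instances have been used for lower bounds in that setting \cite{CLS25}. Our positive result for many projects follows this line. It combines the minimax argument behind maximal lotteries \cite{Fishburn84} with Spencer's theorem \cite{Spencer85} and bit-by-bit rounding \cite{LSV86,Doerr07}. Our negative results in Sections~\ref{sec:classes} and~\ref{sec:single} rest on a new random demand vector. We analyze it by the fourth moment method \cite{Berger97} and derandomize it with the usual polynomial construction \cite{Joffe74}.

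\section{Exact Guaranteed Number of Satisfied Agents}\label{sec:fraction}

Let $\rho(n)$ be the largest $\rho$ such that every instance with $n$ agents, and any number of projects, has a feasible solution satisfying at least $\rho n$ agents. The two theorems of this section give
$$\rho(n)=\frac{\lceil n/2\rceil+1}{n}\qquad\text{for all } n\ge2 .$$

\begin{table}[ht]
\begin{center}
\caption{\label{tab:fraction}The guaranteed fraction $\rho(n)$ for $\tau=m/2$ and $n\ge2$}
\begin{tabular}{c|cc}
Bounds of \cite{GLMP25}&Exact value, $n$ even&Exact value, $n$ odd\\
\hline
$[\frac12+\frac1{2n},\frac23+\frac1n]$&$\frac12+\frac1n$&$\frac12+\frac3{2n}$
\end{tabular}
\end{center}
\end{table}

\subsection{Lower Bound}

The difficult instances are those where every agent covers exactly half of the others, as in Example~\ref{ex:cycle}. In such an instance we look for the cheapest way in which some agent could raise her demands so as to cover one more agent. We pay for this change by lowering other coordinates of the same vector. No agent is lost, because losing one would reveal an even cheaper change.

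\begin{theorem}\label{thm:lower}
Let $\tau=m/2$. Every instance with $n\ge2$ agents has a feasible solution that satisfies at least $\lceil n/2\rceil+1$ agents. Such a solution can be found in polynomial time.
\end{theorem}

\begin{proof}
We may assume that $m=2k+1$ is odd. Indeed, an agent needs $k+1$ local satisfactions both with $2k+1$ and with $2k+2$ projects, so in the even case one project can be ignored. We then raise demands until $|\dell^i|=1$ for all $i$.

For agents $a$ and $b$, let $P(a,b)=\{j:\dell^a_j<\dell^b_j\}$. Agent $a$ covers $b$ if and only if $|P(a,b)|\le k$. The sets $P(a,b)$ and $P(b,a)$ are disjoint, so in every pair of distinct agents at least one covers the other. Every agent also covers herself. Hence there are at least $n+\binom n2=n(n+1)/2$ ordered pairs $(a,b)$ such that $a$ covers $b$.

If some agent covers more than $(n+1)/2$ agents, then she covers at least $\lceil n/2\rceil+1$, and we output her demand vector. Otherwise the count above is exact. This means that $n$ is odd, that every agent covers exactly $(n+1)/2$ agents, and that no two distinct agents cover each other.

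Whenever $a$ does not cover $b$, define
$$\gap(a,b)=\min\Big\{\sum_{j\in J}(\dell^b_j-\dell^a_j)\ :\ J\subseteq P(a,b),\ |J|=|P(a,b)|-k\Big\}.$$
Choose such a pair $(a,b)$ with the smallest gap. Let $\delta$ be this gap, and let $J$ attain it. Put $Q=P(b,a)$. Then $|Q|\le k$, and since $|\dell^a|=|\dell^b|$,
$$\sum_{j\in Q}(\dell^a_j-\dell^b_j)=\sum_{j\in P(a,b)}(\dell^b_j-\dell^a_j)\ge\delta .$$
We can therefore obtain a solution ${\bf x}$ from $\dell^a$ as follows. Raise every coordinate $j\in J$ to $\dell^b_j$. Lower the coordinates in $Q$ by a total of $\delta$, keeping each coordinate $j\in Q$ at least $\dell^b_j$. We have $|{\bf x}|=1$.

The solution ${\bf x}$ is below $\dell^a$ only on $Q$, and below $\dell^b$ only on $P(a,b)\setminus J$. Both sets have at most $k$ elements, so $a$ and $b$ are satisfied.

Now let $e\ne a$ be an agent covered by $a$, and suppose that ${\bf x}$ does not satisfy $e$. As $e$ does not cover $a$, the quantity $\gap(e,a)$ is defined. Since $x_j\ge\dell^e_j$ for at most $k$ projects, there is a set $J'\subseteq P(e,a)$ of size $|P(e,a)|-k\ge1$ on which $x_j<\dell^e_j<\dell^a_j$. Thus
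$$\gap(e,a)\le\sum_{j\in J'}(\dell^a_j-\dell^e_j)<\sum_{j\in J'}(\dell^a_j-x_j)\le\delta ,$$
where the last inequality holds because $\dell^a$ was lowered by $\delta$ in total. This contradicts the choice of $(a,b)$.

So ${\bf x}$ satisfies $b$ and the $(n+1)/2$ agents covered by $a$, which makes $\lceil n/2\rceil+1$ agents. Each gap is computed by sorting at most $m$ numbers, so the construction takes $O(n^2m\log m)$ arithmetic operations.
\end{proof}

In Example~\ref{ex:cycle} we can take $(a,b)=(1,2)$, with $\delta=0.1$, $J=\{3\}$ and $Q=\{1\}$. This gives the solution $(0.4,0.3,0.3)$.

\subsection{Upper Bound}\label{sec:upper}

Let $h=\lfloor n/2\rfloor$ and $S=n+h-1$. We denote by $R_n$ the $n\times3$ array whose lines are
\begin{align}
&(t,\ t+h,\ n-1-2t) &&\text{for } 0\le t\le n-h-1,\label{typeA}\\
&(n-h+t,\ t,\ n-2-2t) &&\text{for } 0\le t\le h-1.\label{typeB}
\end{align}
Each column of $R_n$ is a permutation of $\{0,\ldots,n-1\}$. The lines (\ref{typeA}) have sum $S$. The lines (\ref{typeB}) have sum $S$ if $n$ is odd, and $S-1$ if $n$ is even.

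\begin{theorem}\label{thm:upper}
Let $\tau=m/2$. For every $n\ge2$ there is an instance with $n$ agents and $m=3$ projects in which no feasible solution satisfies more than $\lceil n/2\rceil+1$ agents.
\end{theorem}

\begin{proof}
We will choose a budget $B$ and strictly increasing functions $v_1,v_2,v_3$ on $\{0,\ldots,n-1\}$ with $v_j(0)=0$. The \emph{price} of a triple $(r_1,r_2,r_3)$ is $v_1(r_1)+v_2(r_2)+v_3(r_3)$. Every line $(r_1,r_2,r_3)$ of $R_n$ will have price at most $B$, and it gives an agent with demands $(v_1(r_1),v_2(r_2),v_3(r_3))$.

Consider a feasible solution ${\bf x}$ of such an instance. We may assume that $|{\bf x}|=B$. Every agent is then locally satisfied at least once, as otherwise her demands would add up to more than $B$. Let $s_j$ be the largest $r$ with $v_j(r)\le x_j$. The triple $(s_1,s_2,s_3)$ has price at most $B$, and exactly $s_j+1$ agents are locally satisfied for project $j$. Hence
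\begin{equation}\label{count}
\sum_{i\in N}\big(\cov({\bf x},\dell^i)-1\big)=s_1+s_2+s_3+3-n .
\end{equation}
All terms on the left are nonnegative, and the satisfied agents are those whose term is positive.

\medskip\noindent\emph{Odd $n$.} Take $v_j(r)=r$ and $B=S$. By (\ref{count}), at most $S+3-n=h+2=\lceil n/2\rceil+1$ agents are satisfied.

\medskip\noindent\emph{Even $n$.} Let $\gamma=(n-1)^2-2h^2$ and
$$\varphi_1(r)=2r^2,\qquad \varphi_2(r)=2(r-h)^2-2h^2,\qquad \varphi_3(r)=(n-1)^2-(n-1-r)^2 .$$
Take $v_j(r)=10n^2r+\varphi_j(r)$ and $B=10n^2S+\gamma$. We have $\varphi_j(0)=0$, $|\varphi_j(r)|\le2n^2$ and $|\gamma|\le n^2$. So each $v_j$ is strictly increasing, triples of sum less than $S$ have price less than $B$, and triples of sum more than $S$ have price more than $B$. If $r_1+r_2+r_3=S$, then $n-1-r_3=r_1+(r_2-h)$, and the price equals
\begin{equation}\label{square}
B+2r_1^2+2(r_2-h)^2-(r_1+r_2-h)^2=B+(r_2-h-r_1)^2 .
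\end{equation}
In particular, all lines of $R_n$ have price at most $B$, and $s_1+s_2+s_3\le S$.

If $s_1+s_2+s_3\le S-1$, then (\ref{count}) shows that at most $h+1$ agents are satisfied. If $s_1+s_2+s_3=S$, then (\ref{square}) forces $s_2=s_1+h$, so $(s_1,s_2,s_3)$ is one of the lines (\ref{typeA}). The corresponding agent is locally satisfied three times and contributes $2$ to the sum (\ref{count}), which equals $h+2$. Again at most $h+1=n/2+1$ agents are satisfied.
\end{proof}

\section{Numbers of Projects for Which All Agents Can Be Satisfied}\label{sec:classes}

The instances of Theorem~\ref{thm:upper} have only three projects. We now determine, up to a constant factor, how many projects guarantee that nobody has to be left out. The results are gathered in Table~\ref{tab:classes}, where $c$ and $C$ are positive absolute constants.

\begin{table}[ht]
\begin{center}
\caption{\label{tab:classes}Can all agents always be satisfied when $\tau=m/2$?}
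\begin{tabular}{c|c|c}
$n\le3$ or $m\le2$&$3\le m\le c\,n^{3/2}$&$m\ge 2C\,n^{3/2}$\\
\hline
\cmark\ \cite{GLMP25}&\xmark\ (Thm.~\ref{thm:few})&\cmark\ (Thm.~\ref{thm:many})
\end{tabular}
\end{center}
\end{table}

\subsection{Many Projects}

We use Spencer's theorem \cite{Spencer85} in the following form. There is an absolute constant $K$ such that, given at most $n$ vectors in $\{0,1\}^n$, one can give each a sign so that all coordinates of the signed sum have absolute value at most $K\sqrt n$.

\begin{theorem}\label{thm:many}
There is an absolute constant $C$ such that every instance has a feasible solution which locally satisfies each agent for at least
$$\frac m2+\frac m{2n}-C\sqrt n$$
projects. In particular, for $\tau=m/2$, all agents can be satisfied whenever $m\ge2Cn^{3/2}$.
\end{theorem}

\begin{proof}
Put $T=\frac m2+\frac m{2n}$, and let $A$ be the $n\times n$ matrix with $A_{ai}=\cov(\dell^a,\dell^i)$. We have $A_{ai}+A_{ia}\ge m$ and $A_{ii}=m$. Hence every probability vector $w$ on $N$ satisfies
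$$\max_a\sum_iA_{ai}w_i\ \ge\ \sum_{a,i}w_aA_{ai}w_i\ \ge\ \frac m2+\frac m2\sum_iw_i^2\ \ge\ T .$$
By the minimax theorem, there is a probability vector $\pi$ with $\sum_a\pi_aA_{ai}\ge T$ for all $i$.

A \emph{fractional solution} is a nonnegative array $y=(y_{ja})_{j\in[m],a\in N}$ with $\sum_ay_{ja}=1$ for every $j$. Its \emph{cost} is $\sum_{j,a}y_{ja}\dell^a_j$. Its \emph{score} for agent $i$ is the sum of the entries $y_{ja}$ with $\dell^a_j\ge\dell^i_j$. An integral $y$ describes a solution ${\bf x}$, where $x_j=\dell^a_j$ if $y_{ja}=1$. In that case the cost is $|{\bf x}|$ and the scores are the numbers $\cov({\bf x},\dell^i)$.

The choice $y_{ja}=\pi_a$ has cost at most $1$ and all scores at least $T$. Let $y$ be a vertex of minimum cost of the polytope of fractional solutions with all scores at least $T$. Its cost is at most $1$, and it has at most $m+n$ positive entries. Suppose that $f$ projects have more than one positive entry, and that these projects have $s$ positive entries in total. Then $2f\le s\le n+f$, so $s\le2n$. Thus at most $2n$ entries of $y$ are not integers.

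Choose $L$ with $2^L\ge2n$. In every project, round all entries down to multiples of $2^{-L}$, and add the removed mass to an entry of smallest demand among those that were positive. All entries are now multiples of $2^{-L}$, and at most $2n$ are not integers. The cost has not increased, and no score has dropped by more than $2n2^{-L}\le1$.

For $\ell=L,L-1,\ldots,1$ we perform the following step, at the start of which all entries are multiples of $2^{-\ell}$. In each project, an even number of entries are odd multiples of $2^{-\ell}$. Split them into pairs $(y_{ja},y_{jb})$ with $\dell^a_j\ge\dell^b_j$. There are at most $n$ pairs overall. Moving mass $2^{-\ell}$ from $y_{jb}$ to $y_{ja}$ changes the vector of scores by $2^{-\ell}$ times a vector of $\{0,1\}^n$, and moving it in the other direction has the opposite effect. By Spencer's theorem, we can choose a direction for every pair so that no score changes by more than $2^{-\ell}K\sqrt n$. Reversing all directions if necessary, we also ensure that the cost does not increase. After the step, all entries are nonnegative multiples of $2^{-(\ell-1)}$, and the integer entries are unchanged.

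At the end $y$ is integral, its cost is at most $1$, and every score is at least $T-1-K\sqrt n$. The theorem follows with $C=K+1$.
\end{proof}

\subsection{A Random Demand Vector}\label{sec:random}

For a matching negative result, we want agents whose total demand is well below half the number of projects, although giving one more local satisfaction to all of them costs about one unit. Demands that are uniform on $[0,1]$ have the second property but not the first. We therefore give a small discount to the demands that are far from $0$ and $1$. A solution can profit from the discount only by using intermediate values. These values treat the agents unequally, and the loss for the worse of two random agents cancels the profit.

Let $\dist z$ be the distance from a real $z$ to the nearest integer, so that $\dist{z\pm z'}\le\dist z+\dist{z'}$. Fix an integer $k\ge1$ and an odd integer $q\ge3$, and put $u(r)=(r+\frac12)/q$ for $r\in\{0,\ldots,q-1\}$.

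A \emph{seed} consists of a shift $s\in\mathbb Z_5$, a number $r\in\{0,\ldots,q-1\}$, and a line $(r_1,r_2,r_3)$ of the array $R_q$ of Section~\ref{sec:upper}. There are $5q^2$ seeds. The \emph{block} of a seed is the vector indexed by $\mathbb Z_5$ whose coordinates $s,s+1,\ldots,s+4$ are
$$u(r),\quad u(q-1-r),\quad u(r_1),\quad u(r_2),\quad u(r_3).$$
The first two numbers add up to $1$. The last three add up to $3/2$, since $r_1+r_2+r_3=3(q-1)/2$. For a uniformly random seed, conditionally on $s$, each coordinate is uniform on $\{u(0),\ldots,u(q-1)\}$, and the pair is independent of the triple.

Draw $k$ uniformly random seeds that are $4$-wise independent, and concatenate their blocks into a vector ${\bf U}$ of length $5k$. Let
$$\beta=\frac1{100\sqrt k},\qquad \psi(z)=z-\beta\dist z,\qquad {\bf D}=(\psi(U_1),\ldots,\psi(U_{5k})).$$
The function $\psi$ maps $[0,1]$ to itself, and it is strictly increasing and $2$-Lipschitz.

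\begin{lemma}\label{lem:random}
The random vector ${\bf D}\in[0,1]^{5k}$ has the following properties.
\begin{itemize}
\item[(a)] We always have $|{\bf D}|\le\frac{5k}2-\frac{\sqrt k}{200}$.
\item[(b)] If ${\bf D}'$ is an independent copy of ${\bf D}$, then for every nonnegative vector ${\bf x}$ of length $5k$,
$$\E\min\{\cov({\bf x},{\bf D}),\cov({\bf x},{\bf D}')\}\le|{\bf x}|+\frac{5k}q .$$
\end{itemize}
\end{lemma}

\begin{proof}
Each block has sum $5/2$. The sum of $\dist{U_j}$ over the triple of a block is at least $\dist{3/2}=1/2$. So $|{\bf D}|\le5k/2-\beta k/2$, which is (a).

For (b), let $y_j=\Pr[D_j\le x_j]$, $Z=\cov({\bf x},{\bf D})$ and $Z'=\cov({\bf x},{\bf D}')$. Let $Z_b$ and $Z'_b$ be the contributions of block $b$ to $Z$ and $Z'$. We first bound the variance of $Z_b$.

Let $X$ be an integer-valued random variable with mean $\mu$, and let $a=\lfloor\mu\rfloor$. Taking expectations in $(X-a)(X-a-1)\ge0$ gives $\Var X\ge(\mu-a)(a+1-\mu)\ge\dist\mu/2$. Index the coordinates of block $b$ by $\mathbb Z_5$. Conditionally on the shift $s$, the variable $Z_b$ is the sum of two independent integer-valued variables with means $y_s+y_{s+1}$ and $y_{s+2}+y_{s+3}+y_{s+4}$. The variance is at least the average conditional variance, so after reindexing we get
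\begin{equation}\label{variance}
\Var Z_b\ge\frac1{10}\sum_{j\in\mathbb Z_5}\big(\dist{y_{j+1}+y_{j+2}}+\dist{y_j+y_{j+1}+y_{j+2}}\big)\ge\frac1{10}\sum_{j\in\mathbb Z_5}\dist{y_j}.
\end{equation}

Put $W=Z-Z'$ and $\sigma^2=\E W^2$. The $k$ variables $Z_b-Z'_b$ are $4$-wise independent, have mean zero, and lie in $[-5,5]$. Together with (\ref{variance}), this gives
$$\frac15\sum_{j=1}^{5k}\dist{y_j}\le\sigma^2\le25k
\qquad\text{and}\qquad
\E W^4\le25\sigma^2+3\sigma^4\le100k\sigma^2 .$$
H\"older's inequality gives $\sigma^6\le(\E|W|)^2\,\E W^4$, and therefore $\E|W|\ge\sigma^2/(10\sqrt k)$. It follows that
$$\E\min\{Z,Z'\}=\E Z-\tfrac12\E|W|\le\sum_jy_j-\beta\sum_j\dist{y_j}=\sum_j\psi(y_j).$$
It remains to check that $\psi(y_j)\le x_j+1/q$. This is clear if $y_j=0$. Otherwise the largest value of $D_j$ not exceeding $x_j$ is $\psi(y_j-\frac1{2q})$, which is at least $\psi(y_j)-1/q$.
\end{proof}

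The next lemma says that a sample of moderate size inherits property (b), for all ${\bf x}$ simultaneously. Its proof is a routine uniform convergence argument and is given in the appendix.

\begin{lemma}\label{lem:sample}
For every $p\ge1$ there are vectors ${\bf a}^1,{\bf b}^1,\ldots,{\bf a}^p,{\bf b}^p$ in the support of ${\bf D}$ such that, for every nonnegative vector ${\bf x}$ of length $5k$,
$$\frac1p\sum_{t=1}^p\min\{\cov({\bf x},{\bf a}^t),\cov({\bf x},{\bf b}^t)\}\le|{\bf x}|+\frac{5k}q+\frac{40k}{\sqrt p}.$$
\end{lemma}

\subsection{Few Projects}

Lemmas~\ref{lem:random} and~\ref{lem:sample} give $O(k)$ agents on $5k$ projects, some of whom must fall short of the threshold by $\Omega(\sqrt k)$. We now add projects, each of which reduces this shortfall by only $O(1/k)$. There is room for about $k^{3/2}$ of them.

\begin{theorem}\label{thm:few}
Let $\tau=m/2$. There is an absolute constant $c>0$ such that, whenever $3\le m\le cn^{3/2}$, some instance with $n$ agents and $m$ projects has no feasible solution satisfying all agents.
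\end{theorem}

\begin{proof}
Agents can be duplicated. It is therefore enough to build, for every $m\ge3$, such an instance with $O(m^{2/3})$ agents.

For $3\le m<1000$ any finite instance will do, and we use a grid as in \cite[Section 5]{GLMP25}. Take all demand vectors whose coordinates are multiples of $1/m^2$. Let $s=\lfloor m/2\rfloor+1$, so that $s\le m-1$. The $s$ smallest coordinates of a feasible solution add up to at most $1-1/m$. Replace each of them by the next strictly larger multiple of $1/m^2$, and set the other coordinates to zero. This is the demand vector of an agent, and she is locally satisfied for only $m-s<m/2$ projects.

Now let $m\ge1000$. Choose an integer $k$ of the same parity as $m$ with $m^{2/3}\le k<m^{2/3}+2$. Then $M=m-5k$ is even and positive. Let $q=5000k+1$ and $p=40000^2k$. As $M\le k^{3/2}$, each of the three numbers
\begin{equation}\label{errors}
\frac{5k}q,\qquad\frac{40k}{\sqrt p},\qquad\frac Mp
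\end{equation}
is at most $\sqrt k/1000$.

For $t\in[p]$, let ${\bf e}^t$ be the vector of length $M$ whose first $M/2$ coordinates equal $(t-1)/p$ and whose other coordinates equal $(p-t)/p$. Then $|{\bf e}^t|\le M/2$. As $t$ varies, each coordinate takes each of the values $0,\frac1p,\ldots,\frac{p-1}p$ once, and a number $z\ge0$ is at least as large as at most $pz+1$ of them. So every nonnegative vector ${\bf z}$ of length $M$ satisfies
\begin{equation}\label{ladder}
\frac1p\sum_{t=1}^p\cov({\bf z},{\bf e}^t)\le|{\bf z}|+\frac Mp .
\end{equation}

Take the vectors of Lemma~\ref{lem:sample}. For every $t\in[p]$, create two agents with demands $({\bf a}^t,{\bf e}^t)$ and $({\bf b}^t,{\bf e}^t)$. There are $2p=O(m^{2/3})$ agents. Set the budget to $B=m/2-\sqrt k/200$. By Lemma~\ref{lem:random}(a), no agent demands more than $B$ in total.

Let $({\bf x},{\bf z})$ be a feasible solution. The worse of the two agents with index $t$ is locally satisfied for
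$$\min\{\cov({\bf x},{\bf a}^t),\cov({\bf x},{\bf b}^t)\}+\cov({\bf z},{\bf e}^t)$$
projects. By Lemma~\ref{lem:sample}, (\ref{errors}) and (\ref{ladder}), the average of this number over $t$ is at most
$$|{\bf x}|+|{\bf z}|+\frac{3\sqrt k}{1000}\le\frac m2-\frac{\sqrt k}{200}+\frac{3\sqrt k}{1000}<\frac m2 .$$
Hence some agent is not satisfied.
\end{proof}

\section{Complexity of Satisfying All Agents}\label{sec:single}

We turn to the following problem from \cite{GLMP25}.

\begin{definition}[\AAS$(m/2)$]
The input is a list of rational demand vectors obeying (\ref{mass}). The question is whether some feasible solution satisfies every agent for $\tau=m/2$.
\end{definition}

The obstacle to a reduction is (\ref{mass}). It forces the budget to be as large as the total demand of an agent, which in natural constructions is far more than is needed to satisfy everybody. Lemma~\ref{lem:random} provides projects that absorb this surplus. Since it only needs $4$-wise independence, polynomially many agents suffice. For the other projects we adapt the encoding of {\sc vertex cover} used for $\tau=1$ in \cite[Section 5]{GLMP25}.

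\begin{theorem}\label{thm:hard}
\AAS$(m/2)$ is strongly NP-complete, even if the demands of every agent add up to exactly $1$.
\end{theorem}

\begin{proof}
Every coordinate of a solution can be rounded down to a demand or to zero without losing any local satisfaction. So the problem is in NP.

We reduce from {\sc vertex cover}. Let $G=(V,E)$ be a graph, let $\kappa\le|V|$ be the target size, and write $\nu=|V|$. We may assume that $G$ has no isolated vertex, that $\kappa\ge1$, and that $\nu$ is even and at least $2\kappa+2$. To ensure this, delete the isolated vertices, add a disjoint star with a suitable number of leaves, and increase $\kappa$ by one. Let $\theta=1/(\kappa+1)$ and $k=(200\nu^2)^2$. Let $q$ be the smallest power of $5$ with $5k/q<\theta$.

The number $5q^2$ of seeds is a power of $5$ and is at least $k$. Identify the seeds with the elements of the field of that order. The values of a uniformly random polynomial of degree at most $3$ at $k$ fixed distinct points are uniform and $4$-wise independent. Use them as the seeds of ${\bf D}$. The support $\mathcal D$ of ${\bf D}$ has at most $(5q^2)^4$ elements, and it can be listed in polynomial time.

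The instance has $5k$ \emph{auxiliary} projects and one project for each vertex. Thus $m=5k+\nu$ is even. The budget is $B=m/2-\theta$. There is one agent for each pair $({\bf d},e)\in\mathcal D\times E$. She demands ${\bf d}$ on the auxiliary projects, $\theta$ on each endpoint of $e$, and $\nu$ on every other vertex. We call the demands of the last kind \emph{large}. By Lemma~\ref{lem:random}(a), her total demand is at most $(5k/2-\nu^2)+\nu^2\le B$. We raise one of her large demands so that the total is exactly $B$.

All numbers are at most $B$ and are integer multiples of $\beta\theta/(2q)$, whose inverse is a polynomially bounded integer. After division by $B$, all numerators and denominators are therefore polynomially bounded.

Suppose that $G$ has a vertex cover of size at most $\kappa$. Give $\theta$ to each of its vertices, give $1$ to $m/2-1\le5k$ of the auxiliary projects, and give nothing to the rest. The total is at most $\kappa\theta+m/2-1=B$. Every agent is locally satisfied for the chosen auxiliary projects and for an endpoint of her edge, so she is satisfied.

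Conversely, suppose that a feasible solution satisfies all agents. Let ${\bf x}$ and ${\bf z}$ be its auxiliary part and its vertex part. By Lemma~\ref{lem:random}(b), some ${\bf d}\in\mathcal D$ has $\cov({\bf x},{\bf d})<|{\bf x}|+\theta$. Let $s$ be the minimum, over $e\in E$, of the number of vertex projects for which agent $({\bf d},e)$ is locally satisfied. Then
$$\frac m2\le\cov({\bf x},{\bf d})+s<|{\bf x}|+\theta+s\le\frac m2-|{\bf z}|+s ,$$
so $|{\bf z}|<s\le\nu$. In particular no large demand is met, and $s\in\{1,2\}$. If $s=2$, then every vertex receives at least $\theta$, because $G$ has no isolated vertex. This gives $|{\bf z}|\ge\nu\theta\ge2$, a contradiction. Hence $s=1$. The vertices that receive at least $\theta$ then form a vertex cover, and $|{\bf z}|<1$ shows that there are at most $\kappa$ of them.
\end{proof}

\section{Conclusion and Future Work}

For the threshold $\tau=m/2$, we have determined the exact worst-case number of satisfied agents, the order of the number of projects that guarantees a solution satisfying everybody, and the complexity of deciding whether such a solution exists.

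The bound $\lceil n/2\rceil+1$ is attained with three projects, while all $n$ agents can be satisfied once $m\ge2Cn^{3/2}$. We do not know how the guarantee grows between these two regimes. In particular, far fewer than $n^{3/2}$ projects may be enough to satisfy all but a small fraction of the agents. We have not tried to optimize the constants in Theorems~\ref{thm:many} and~\ref{thm:few}, and these theorems leave small cases such as $n=m=4$ undecided. Finally, Theorem~\ref{thm:lower} gives a $1/2$-approximation for maximizing the number of satisfied agents in a given instance, and Theorem~\ref{thm:hard} shows that the exact problem is NP-hard. The best ratio achievable in polynomial time remains open.

\appendix

\section{Proof of Lemma \ref{lem:sample}}

\begin{proof}
Let ${\bf a}^1,{\bf b}^1,\ldots,{\bf a}^p,{\bf b}^p$ be independent copies of ${\bf D}$. Put
$$Z_t({\bf x})=\cov({\bf x},{\bf a}^t),\qquad Z'_t({\bf x})=\cov({\bf x},{\bf b}^t),\qquad F_t=\min\{Z_t,Z'_t\}.$$
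The vector ${\bf D}$ takes finitely many values, so we may let ${\bf x}$ range over a fixed finite set of representatives.

Let $\varepsilon_1,\ldots,\varepsilon_p$ be independent uniform signs, independent of the sample. For a family $g=(g_t)$ of functions determined by the sample, define
$$\mathcal R(g)=\E\max_{\bf x}\sum_{t=1}^p\varepsilon_tg_t({\bf x}).$$
Clearly $\mathcal R(g+g')\le\mathcal R(g)+\mathcal R(g')$ and $\mathcal R(-g)=\mathcal R(g)$. We use two standard inequalities. The contraction inequality \cite[Lemma 26.9]{SB14} states that composing every $g_t$ with a $1$-Lipschitz function does not increase $\mathcal R(g)$. In particular $\mathcal R(|g|)\le\mathcal R(g)$. The symmetrization inequality \cite[Lemma 26.2]{SB14}, applied to the independent and identically distributed functions $F_t$, states that
\begin{equation}\label{symm}
\E\max_{\bf x}\sum_{t=1}^p\big(F_t({\bf x})-\E F_t({\bf x})\big)\le2\mathcal R(F).
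\end{equation}

Since $2F_t=Z_t+Z'_t-|Z_t-Z'_t|$, we have
$$2\mathcal R(F)\le\mathcal R(Z)+\mathcal R(Z')+\mathcal R(Z-Z')\le4\mathcal R(Z).$$
Moreover,
$$\mathcal R(Z)\le\sum_{j=1}^{5k}\E\max_{x_j}\sum_{t:\ a^t_j\le x_j}\varepsilon_t .$$
Fix the sample and a project $j$, and sort the indices $t$ by $a^t_j$. The inner sum is then a partial sum of a simple random walk with $p$ steps. By Doob's $L^2$ maximal inequality, the expected maximum of these partial sums is at most $2\sqrt p$. Hence $\mathcal R(Z)\le10k\sqrt p$, and the left side of (\ref{symm}) is at most $40k\sqrt p$.

Consequently there is a sample for which
$$\frac1p\sum_{t=1}^pF_t({\bf x})\le\E F_1({\bf x})+\frac{40k}{\sqrt p}\qquad\text{for all }{\bf x}.$$
Lemma~\ref{lem:random}(b) bounds $\E F_1({\bf x})$ by $|{\bf x}|+5k/q$, which completes the proof.
\end{proof}

\end{document}
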